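\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}
  {\begin{proof}[Proof of the claim]\renewcommand{\qedsymbol}{$\lhd$}}
  {\end{proof}}

\newcommand{\ThreeSAT}{\textsc{3-SAT}\xspace}
\newcommand{\Matching}{\textsc{3-Dimensional Matching}\xspace}
\newcommand{\SubsetSum}{\textsc{Subset Sum}\xspace}
\newcommand{\SubsetSumRep}{\textsc{Subset Sum with Multiplicities}\xspace}
\newcommand{\PointInCone}{\textsc{Point in Cone}\xspace}
\newcommand{\BinPacking}{\textsc{Bin Packing}\xspace}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\IntCone}{\mathsf{IntCone}}
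\newcommand{\conv}{\mathsf{conv}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\SUBEXP}{\mathsf{SUBEXP}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof that Point in Cone is Double-Exponentially Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\Pc\subseteq\RR^d$ be a bounded polytope, given by linear inequalities,
and let $q\in\ZZ^d$. The \PointInCone problem asks whether $q$ is a sum of
integer points of $\Pc$, with repetitions allowed. Kowalik, Lassota, Majewski,
Pilipczuk, and Soko\l{}owski~[SOSA 2024] proved that under the ETH this cannot
be decided in time $\enc(\Pc,q)^{2^{o(d)}}$, where $\enc(\Pc,q)$ is the length
of the input.

We give a simpler proof, by a single reduction from \Matching. Each triple
becomes one point, $\Pc$ is the convex hull of these points, and $q$ depends
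only on the size of the ground set. The proof uses no sparsification, no
intermediate problem, no hand-made inequalities, and no auxiliary points. Like
the earlier reductions, it needs only the assumption
$\NP\not\subseteq\SUBEXP$, which follows from the ETH.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In high-multiplicity \BinPacking there are $d$ item sizes, and the number of
items of each size is written in binary. The possible contents of one bin are
the integer points of a $d$-dimensional polytope, so a packing expresses the
vector of all items as a sum of such points. This leads to the \PointInCone
problem: given a bounded polytope $\Pc\subseteq\RR^d$ and a point $q\in\ZZ^d$,
decide whether $q$ is a sum of integer points of $\Pc$. Goemans and
Rothvoss~\cite{GoemansR20} solved it in time $\enc(\Pc,q)^{2^{\Oh(d)}}$, where
$\enc(\Pc,q)$ is the length of the input, and thereby solved \BinPacking in
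polynomial time for every fixed~$d$. Recently, Koana and Kumabe~\cite{KoanaK26}
showed that \BinPacking is fixed-parameter tractable in $d$, and Jansen,
Ohnesorge, and Schumacher~\cite{JansenOS26} solved \PointInCone in time
$2^{2^{\Oh(d)}}\cdot\enc(\Pc,q)^{\Oh(1)}$.

Kowalik, Lassota, Majewski, Pilipczuk, and Soko\l{}owski~\cite{KowalikLMPS24}
proved that under the Exponential-Time Hypothesis (ETH), two levels of
exponentiation are needed. The purpose of this note is to give a simpler proof
of their theorem, which we state in the following form.

\begin{theorem}
\label{thm:main}
If \PointInCone can be solved in time $\enc(\Pc,q)^{2^{o(d)}}$, then
$\NP\subseteq\SUBEXP$. In particular, no such algorithm exists unless the ETH
fails.
\end{theorem}

The second sentence is~\cite[Theorem~1]{KowalikLMPS24}. That the ETH can be
weakened to $\NP\not\subseteq\SUBEXP$ in this context was observed
in~\cite[Remark~2]{JansenOS26}. The difference matters, because recent
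preprints~\cite{Anthropic26,OpenAI26} announce refutations of the ETH. We make
no use of them, and the first sentence of Theorem~\ref{thm:main} keeps its
content if the ETH is false.

We now compare our argument with the earlier ones. The proof
in~\cite{KowalikLMPS24} has four steps.
\begin{enumerate}
\item The Sparsification Lemma and a reduction from \ThreeSAT give a lower
bound for \SubsetSum.
\item A second reduction transfers this bound to \SubsetSumRep.
\item Each input number is attached to its own label, a $\{0,1\}$-vector of
logarithmic length, and the unused labels give auxiliary points. A system of
inequalities is designed and shown to have exactly these points as its integer
solutions.
\item The sum of the labels in a solution is not known in advance. To control
it, each chosen point is paired with an auxiliary point carrying the
complementary label, and one more auxiliary point pads the total to the target.
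\end{enumerate}
The first two steps could be replaced by quoting the $\NP$-hardness of
\SubsetSumRep, but the last two would remain. Jansen, Ohnesorge, and
Pirotton~\cite{JansenOP26} gave another, considerably longer proof, which
establishes the lower bound for \BinPacking itself.

Our proof rests on two observations. First, we start from \Matching and label
each triple by the binary names of its three elements. A perfect matching uses
every element once in each position, so \emph{all perfect matchings have the
same sum of labels}. There is nothing to balance, and step~4 disappears.
Moreover, this sum is so small that it bounds all multiplicities, so no gadget
like that of step~2 is needed. Second, Theorem~\ref{thm:main} tolerates a
reduction that takes \emph{quasi-polynomial} time. Hence the size bounds of
step~1 are unnecessary, and so is the design in step~3: in logarithmic
dimension we can afford to take the convex hull of our points and list its
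facets by brute force. The price is that our instances may have
quasi-polynomial size, whereas those of~\cite{KowalikLMPS24} have polynomial
size. This has no effect on the theorem.

The building blocks are known. Up to normalization, our vectors $v_i$, which
consist of the bits of $i$ followed by a number exponential in $i$, come from
the example by which Goemans and Rothvoss~\cite[Section~8]{GoemansR20} showed
that the support bound of Eisenbrand and Shmonin~\cite{EisenbrandS06} is
essentially tight. The two properties we rely on also come from that example,
and we prove both below: the convex hull of such vectors has no further integer
points, and their sum has a unique representation. The same example inspired
the labels of~\cite{KowalikLMPS24}. Such vectors also appear
in~\cite{JansenOP26}, where part of the target is likewise a sum of labels
known in advance. Expressing an exact covering condition through digits in a
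large base goes back to Karp~\cite{Karp72}; for \Matching, see Garey and
Johnson~\cite[Section~3.1]{GareyJ79}. Our contribution is the shorter route
given by the two observations above.

\section{Preliminaries}
\label{sec:prelims}

We write $[n]\coloneqq\{1,\ldots,n\}$. All algorithms are deterministic.

\subparagraph*{Euclidean spaces.}
The $j$-th coordinate of a vector $x$ is $x(j)$, and $(x,y,z)$ is the
concatenation of vectors $x,y,z$. For a finite set $X\subseteq\RR^d$, we write
$\conv(X)$ for its convex hull and $\IntCone(X)$ for its \emph{integer cone},
the set of all sums $\sum_{x\in X}\lambda_x x$ with
$\lambda_x\in\ZZ_{\geq0}$.

\subparagraph*{Polytopes.}
A polytope $\Pc$ is always given by a system $Ax\leq b$ with integer entries,
and $\enc(\Pc,q)$ is the length of the binary encoding of $A$, $b$, and $q$.

\begin{tcolorbox}
\PointInCone

\smallskip
\textbf{Input:} A dimension $d$, a system $Ax\leq b$ defining a bounded
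polytope $\Pc\subseteq\RR^d$, and a target $q\in\ZZ^d$.

\smallskip
\textbf{Question:} Does $\IntCone(\Pc\cap\ZZ^d)$ contain $q$?
\end{tcolorbox}

The facets of a convex hull can be found by trying all hyperplanes spanned by
the given points. This gives the following textbook fact, whose proof we
recall in Appendix~\ref{app:hull}.

\begin{lemma}
\label{lem:hull}
Given a nonempty set $X\subseteq\ZZ^d$, listed using $\ell$ bits, one can
compute in time $\ell^{\Oh(d)}$ a system of linear inequalities with integer
coefficients that defines $\conv(X)$.
\end{lemma}

\subparagraph*{ETH.}
The ETH~\cite{ImpagliazzoPZ01} asserts that for some $c>0$, no algorithm
decides \ThreeSAT on $N$ variables in time $\Oh(2^{cN})$. The class $\SUBEXP$
consists of the problems that, for every $\varepsilon>0$, can be solved in time
$\Oh(2^{L^\varepsilon})$ on inputs of length $L$. A 3-CNF formula without
repeated clauses has length polynomial in $N$, so $\NP\subseteq\SUBEXP$
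contradicts the ETH.

\subparagraph*{3-Dimensional Matching.}
We reduce from one of Karp's original problems.

\begin{tcolorbox}
\Matching

\smallskip
\textbf{Input:} The ground set $[n]$ and a set of triples $T\subseteq[n]^3$.

\smallskip
\textbf{Question:} Does $T$ contain a \emph{perfect matching}, that is, a set
of triples in which every $i\in[n]$ occurs exactly once in each of the three
positions?
\end{tcolorbox}

\begin{theorem}[Karp~\cite{Karp72}]
\label{thm:karp}
\Matching is $\NP$-complete under polynomial-time many-one reductions.
\end{theorem}

\section{Reduction}
\label{sec:reduction}

In this section we prove Theorem~\ref{thm:main}. Let $T\subseteq[n]^3$ be an
instance of \Matching. We assume that $n\geq2$ and $T\neq\emptyset$, as
otherwise the instance is trivial.

Put $k\coloneqq\lceil\log_2(n+1)\rceil$ and $d\coloneqq3(k+1)$. For $i\in[n]$,
let $\chi_i\in\{0,1\}^k$ be the binary representation of $i$, and set
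\[
v_i\coloneqq\bigl(\chi_i,\,(n+1)^i\bigr)\in\ZZ^{k+1},
\qquad
s\coloneqq v_1+\dots+v_n .
\]
The instance $(d,\Pc,q)$ of \PointInCone is defined by
\[
X\coloneqq\{(v_a,v_b,v_c)\mid(a,b,c)\in T\},
\qquad
\Pc\coloneqq\conv(X),
\qquad
q\coloneqq(s,s,s).
\]
The polytope $\Pc$ is bounded, as $X$ is finite. We first check that taking the
convex hull creates no new integer points.

\begin{claim}
\label{cl:polytope}
$\Pc\cap\ZZ^d=X$.
\end{claim}

\begin{claimproof}
Clearly $X\subseteq\Pc\cap\ZZ^d$. Conversely, write $z\in\Pc\cap\ZZ^d$ as a
convex combination, with positive coefficients, of some points of $X$. Such a
combination of zeros and ones is an integer only if they are all equal. Hence
the points used agree on the $3k$ coordinates holding
$\chi_a,\chi_b,\chi_c$. These coordinates determine the triple $(a,b,c)$, so
only one point is used, and $z\in X$.
\end{claimproof}

Next, we check that the two instances have the same answer.

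\begin{claim}
\label{cl:equivalence}
$T$ contains a perfect matching if and only if $q\in\IntCone(X)$.
\end{claim}

\begin{claimproof}
Summing $(v_a,v_b,v_c)$ over a perfect matching gives $(s,s,s)=q$.

Conversely, suppose that summing $(v_a,v_b,v_c)$ over a multiset $M$ of triples
from $T$ gives $q$. Fix one of the three positions, and let $\mu_i$ be the
number of times $i$ occurs in this position in $M$. Then
\[
\mu_1v_1+\dots+\mu_nv_n=s .
\]
For each $i\in[n]$ there is $j\in[k]$ with $\chi_i(j)=1$. As all entries are
nonnegative, coordinate $j$ of this equation gives $\mu_i\leq s(j)\leq n$.
Therefore the last coordinate,
\[
\sum_{i=1}^n\mu_i\,(n+1)^i=\sum_{i=1}^n(n+1)^i,
\]
equates two expansions in base $n+1$, and so $\mu_1=\dots=\mu_n=1$. This holds
for all three positions, which means that $M$ is a perfect matching.
\end{claimproof}

It remains to bound the running time. The set $X$ has at most $n^3$ points, in
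dimension $d=\Theta(\log n)$ and with entries of $\Oh(n\log n)$ bits, so it can
be listed in time $n^{\Oh(1)}$. By Lemma~\ref{lem:hull}, we can compute
$(d,\Pc,q)$ in time $n^{\Oh(d)}=2^{\Oh(\log^2n)}$, which also bounds
$\enc(\Pc,q)$. Suppose that \PointInCone can be solved in time
$\enc(\Pc,q)^{2^{o(d)}}$. By Claims~\ref{cl:polytope}
and~\ref{cl:equivalence}, we can then solve \Matching in time
\[
2^{\Oh(\log^2n)}+\Bigl(2^{\Oh(\log^2n)}\Bigr)^{2^{o(\log n)}}
\leq 2^{n^{o(1)}}.
\]
By Theorem~\ref{thm:karp}, for any problem in $\NP$, an input of length $L$
reduces in polynomial time to an instance of \Matching with
$n\leq L^{\Oh(1)}$, and can thus be decided in time $2^{L^{o(1)}}$. Hence
$\NP\subseteq\SUBEXP$, and the ETH fails. This proves
Theorem~\ref{thm:main}.\qed

\appendix

\section{Computing a Convex Hull}
\label{app:hull}

We use two basic facts: within its affine hull, a polytope is defined by one
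inequality per facet, and Gaussian elimination over the rationals takes
polynomial time~\cite[Sections~8.4 and~3.3]{Schrijver86}.

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
Let $H$ be the affine hull of $X$ and let $r\leq d$ be its dimension. Output
equations defining $H$, each as two inequalities. Then, for every affinely
independent tuple $(y_0,\ldots,y_r)$ of points of $X$, find a rational affine
function $f$ with $f(y_0)=1$ and $f(y_1)=\dots=f(y_r)=0$; these conditions
determine $f$ on $H$. If $f$ is nonnegative on $X$, output the inequality
$f\geq0$.

Every inequality in the output holds on $\conv(X)$. Conversely, every facet of
$\conv(X)$ contains $r$ affinely independent points of $X$ and misses some
other point of $X$, so an inequality defining it is in the output. There are at
most $\ell^{d+1}$ tuples. Computing $H$, handling one tuple, and clearing the
denominators of one inequality each take time $\ell^{\Oh(1)}$.
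\end{proof}

\end{document}
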